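# A Short Convergence Proof for Preconditioned Overparameterized Low-Rank Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Shen, Chi and Ma proved that ScaledGD(λ), gradient descent with a damped preconditioner, recovers a low-rank matrix of unknown rank from a small random initialization. Their iteration count is polylogarithmic in the condition number and the dimension. We give a short, self-contained proof of this theorem under the same assumptions. The proof follows the Gram matrix of the iterate with respect to one fixed indefinite quadratic form. This matrix obeys a one-step inequality in the semidefinite order, which bounds the overparameterization error and also forces the signal to grow. No rotating singular subspaces have to be tracked. The argument improves the dependence of the final error on the initialization scale from $\alpha^{1/3}$ to $\alpha$, and it covers exact parameterization as well.

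## 1 Introduction

Low-rank matrix sensing asks for a positive semidefinite matrix $M_\star\in\mathbb R^{n\times n}$ of rank $r_\star$, given linear measurements $y=\mathcal A(M_\star)$. A standard approach (Burer and Monteiro, 2005) is to run a gradient method on

$$
f(X)=\tfrac14\|\mathcal A(XX^\top)-y\|_2^2,\qquad X\in\mathbb R^{n\times r},
$$

where $r\ge r_\star$ because the true rank is usually unknown. Xu et al. (2023) showed that the preconditioner $(X^\top X+\lambda I)^{-1}$, combined with a small random initialization, recovers $M_\star$ at a speed that barely depends on its condition number $\kappa$. Their proof is long, for three reasons.

- **Moving coordinates.** The iterate is split into signal, misalignment and overparameterization parts. The splitting uses a singular value decomposition that changes at every step.
- **Approximate inverses.** The preconditioner mixes the three parts, so it has to be expanded repeatedly, and each remainder has to be estimated.
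- **Coupled induction.** The expansions are valid only while four interdependent bounds hold, and these bounds become available only after an initial spectral phase.

This paper addresses the following question:

> *Is there a single quantity, defined in fixed coordinates, that explains the global convergence of ScaledGD(λ)?*

### 1.1 Our contributions: a preview

One such quantity is the $r\times r$ matrix

$$
Q_t=X_t^\top(M_\star-\theta I)^{-1}X_t ,
$$

where $\theta>0$ is a small multiple of $\lambda$. It gives positive weight to the range of $M_\star$ and a large negative weight to its kernel. Expanding a square shows that

$$
Q_{t+1}\succeq D_tQ_tD_t+1.9\,\eta\,X_t^\top X_t(X_t^\top X_t+\lambda I)^{-1},
$$

where $\eta$ is the learning rate and $D_t$ is an explicit matrix close to the identity. It follows that negative eigenvalues of $Q_t$ grow very slowly, while small positive ones grow geometrically. This leads to a new proof of the following result.

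**Theorem 1 (Informal).** *Under the assumptions of Xu et al. (2023), for any $r_\star\le r\le n$, ScaledGD(λ) with a constant learning rate and a suitably small random initialization reaches relative error $\varepsilon$ in $O(\log(2\kappa)\log(2\kappa n)+\log(1/\varepsilon))$ iterations.*

Table 1 compares the two proofs. Beyond textbook linear algebra, the only result we import is the standard bound on the norm of a Gaussian matrix.

| | Xu et al. (2023) | This paper |
|---|---|---|
| Coordinates | rotate with the iterate | fixed |
| Main induction | four bounds, after the spectral phase | two bounds, from $t=0$ |
| Preconditioner | perturbation expansions | exact identities |
| Auxiliary results | more than 25 lemmas | 6 lemmas, 1 proposition |
| Final error, with $\lVert M_\star\rVert=1$ | $\alpha^{1/3}$ | $\alpha$ |

*Table 1: Two proofs of the noiseless recovery theorem.*

### 1.2 Related work

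**Preconditioned factorization methods.** Tong et al. (2021) analyzed the undamped method, ScaledGD, with known rank and spectral initialization. Li and Huang (2026) improved the sample complexity in that setting. Zhang et al. (2021) used varying damping to obtain local convergence under overparameterization, and Jia et al. (2023) treated random initialization for matrix factorization. The algorithm and the theorem studied here are due to Xu et al. (2023); see also the survey by Ma et al. (2023). Theirs is the only earlier proof of this theorem that we know.

**Small initialization.** Li et al. (2018) and Stöger and Soltanolkotabi (2021) developed the theory for gradient descent without preconditioning. Soltanolkotabi et al. (2023) and Wind (2023) treated asymmetric matrices. We take two ideas from Stöger and Soltanolkotabi, both also used by Xu et al. The first is to compare the early iterations with the power method. The second is to measure overparameterization on the kernel of the signal block. Our three-phase outline follows Xu et al., and our local error measure is a variant of the scaled errors used by them and by Tong et al.

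**Quadratic forms along trajectories.** Our inequality has a classical ancestor. Along the flow $\dot X=(H-XX^\top)X$, the matrix $Z=X^\top H^{-1}X-I$ satisfies $\dot Z=-X^\top XZ-ZX^\top X$. For $H\succ0$, a change of variables turns this into the familiar equation for the orthonormality defect in Oja's flow; see Yan et al. (1994) for that flow. Indefinite quadratic forms are also standard Lyapunov functions in hyperbolic dynamics (Lewowicz, 1980). Our contribution is a discrete, preconditioned inequality of this type for the indefinite matrix $H=M_\star-\theta I$, in which a positive term absorbs the measurement error.

## 2 Problem formulation

### 2.1 Model and notation

Write $M_\star=X_\star X_\star^\top$ with $X_\star=U_\star\Sigma_\star$. Here $U_\star\in\mathbb R^{n\times r_\star}$ has orthonormal columns, and $\Sigma_\star$ is diagonal and positive definite. Set $\kappa=\|X_\star\|/\sigma_{\min}(X_\star)$. We observe $y=\mathcal A(M_\star)$, where $\mathcal A$ is a linear map from symmetric $n\times n$ matrices to $\mathbb R^m$, with adjoint $\mathcal A^*$.

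We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_{\mathsf F}$ for the Frobenius norm. The $k$-th largest singular value is $\sigma_k$, taken to be zero when $k$ exceeds the size of the matrix.

### 2.2 The ScaledGD(λ) iteration

Fix $r$ with $r_\star\le r\le n$. Given a learning rate $\eta>0$ and a damping parameter $\lambda>0$, the iterates are

$$
X_{t+1}=X_t-\eta\,\mathcal A^*\mathcal A(X_tX_t^\top-M_\star)\,X_t(X_t^\top X_t+\lambda I)^{-1}. \tag{1}
$$

The starting point is $X_0=\alpha G$, where $\alpha>0$. The entries of $G\in\mathbb R^{n\times r}$ are i.i.d. $\mathcal N(0,1/n)$ and independent of $\mathcal A$.

## 3 Main results

We work under the two assumptions of Xu et al. (2023), in the form given in their December 2025 revision.

**Assumption 1 (Restricted isometry).** *There is a number $\delta\le c_\delta r_\star^{-1/2}\kappa^{-C_\delta}$ such that every symmetric $Z$ of rank at most $r_\star+1$ satisfies*

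$$
(1-\delta)\|Z\|_{\mathsf F}^2\le\|\mathcal A(Z)\|^2\le(1+\delta)\|Z\|_{\mathsf F}^2 .
$$

**Assumption 2 (Parameters).** *The learning rate satisfies $\eta\le c_\eta$, and*

$$
\frac{c_\lambda}{100}\kappa^{-4}\sigma_{\min}^2(X_\star)\le\lambda\le c_\lambda\sigma_{\min}^2(X_\star),
\qquad
\log\frac{\|X_\star\|}{\alpha}\ge\frac{C_\alpha\log(2\kappa)\log(2\kappa n)}{\max(\eta,\kappa^{-2})}.
$$

**Choice of constants.** Fix any $c_\eta,c_\lambda\in(0,1/50]$ and any $C_G\ge4$. Take $C_\delta\ge18$ and $c_\delta\le10^{-12}c_\lambda^3$. Take $C_\alpha$ sufficiently large in terms of $c_\lambda$ and $C_G$ only. Below, "with high probability" means with probability at least

$$
1-(2n)^{-C_G(r-r_\star+1)/2}-e^{-n/2}
$$

over $G$.

### 3.1 The overparameterized case

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $L=\eta^{-1}\log(\|X_\star\|/\alpha)$. With high probability, every integer $t\in[18L,100L]$ satisfies*

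$$
\|X_tX_t^\top-M_\star\|_{\mathsf F}\le\alpha\|X_\star\|\le\alpha^{1/3}\|X_\star\|^{5/3}.
$$

*This applies in particular to $T=\lceil18L\rceil\le19L$. For $\varepsilon\in(0,1)$, the error is at most $\varepsilon\|M_\star\|$ if in addition $\alpha\le\varepsilon\|X_\star\|$.*

**Comparison with Xu et al. (2023).** Their Theorem 2 asserts the bound $\alpha^{1/3}\|X_\star\|^{5/3}$ at some time $T\le C_{\min}L$, and hence $\varepsilon$-accuracy when $\alpha\le\varepsilon^3\|X_\star\|$. Both claims follow, with $C_{\min}=19$. The whole range of $\lambda$ is covered, and $\eta$ may be arbitrarily small.

**Iteration complexity.** Taking $\eta=c_\eta$ and the largest admissible $\alpha$ gives the iteration count in Theorem 1.

### 3.2 The exactly parameterized case

The same proof gives Theorem 3 of Xu et al.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $r=r_\star$, and let $T=\lceil18L\rceil$. With high probability, every $t\ge T$ satisfies*

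$$
\|X_tX_t^\top-M_\star\|_{\mathsf F}\le(1-\eta/4)^{t-T}\|M_\star\|.
$$

## 4 Analysis

This section states the steps of the argument and deduces the theorems. Each step is proved in the appendix.

Dividing $X_t$, $X_\star$ and $\alpha$ by $\|X_\star\|$, and $\lambda$ by $\|X_\star\|^2$, preserves (1) and both assumptions. We therefore assume $\|X_\star\|=1$. The smallest positive eigenvalue of $M_\star$ is then $\mu=\kappa^{-2}$. Put $\bar\delta=\delta\sqrt{r_\star}$. Since $\lambda\ge c_\lambda\kappa^{-6}/100$ and $\alpha\le(2\kappa n)^{-C_\alpha/2}$, our choice of constants gives

$$
\eta\le\frac1{50},\qquad \lambda\le\frac{\mu}{50}\le\frac1{50},\qquad
\bar\delta\le10^{-6}\lambda^3,\qquad \sqrt\alpha\le10^{-6}\frac{\lambda^3}{n^2}. \tag{2}
$$

Let $\widehat M=\mathcal A^*\mathcal A(M_\star)$. Let the columns of $\widehat U\in\mathbb R^{n\times r_\star}$ be orthonormal eigenvectors for its $r_\star$ largest eigenvalues. Randomness enters only through the next lemma.

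**Lemma 1.** *With high probability, $\|G\|\le3$ and $\sigma_{r_\star}(\widehat U^\top G)\ge g:=(2n)^{-C_G}$.*

*Proof.* See Appendix A.1.

We assume these two bounds from now on. Restricted isometry enters only through the following standard estimate.

**Lemma 2.** *Every symmetric $Z$ satisfies $\|Z-\mathcal A^*\mathcal A(Z)\|\le2\bar\delta\|Z\|+n\,\sigma_{2r_\star+1}(Z)$.*

*Proof.* See Appendix A.2.

### 4.1 Preliminaries: an indefinite Gram matrix

Define

$$
\theta=\lambda/400,\qquad H=M_\star-\theta I,\qquad Q_t=X_t^\top H^{-1}X_t .
$$

The matrix $H$ has $r_\star$ eigenvalues that are at least $\mu-\theta\ge5\lambda$. Its other eigenvalues equal $-\theta$. Hence

$$
\|H^{-1}\|\le1/\theta,\qquad H^{-1}\preceq(5\lambda)^{-1}I. \tag{3}
$$

We also write $E_t=X_tX_t^\top-M_\star$, $\ \Delta_t=E_t-\mathcal A^*\mathcal A(E_t)$, and

$$
P_t=(X_t^\top X_t+\lambda I)^{-1},\qquad
\Pi_t=X_t^\top X_tP_t=I-\lambda P_t,\qquad
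D_t=I-\eta\Pi_t+\eta\theta P_t .
$$

These three matrices are functions of $X_t^\top X_t$, so they commute. They satisfy $0\preceq\Pi_t\preceq I$ and

$$
(1-\eta)I\preceq I-\eta\Pi_t\preceq D_t\preceq(1+\eta/400)I. \tag{4}
$$

The update (1) can be written in three equivalent ways:

$$
X_{t+1}=X_t-\eta(E_t-\Delta_t)X_tP_t, \tag{5a}
$$

$$
X_{t+1}=(1-\eta)X_t+\eta(M_\star+\lambda I+\Delta_t)X_tP_t, \tag{5b}
$$

$$
X_{t+1}=X_tD_t+\eta(H+\Delta_t)X_tP_t. \tag{5c}
$$

When (5c) is substituted into $Q_{t+1}$, the factors $H$ and $H^{-1}$ cancel in the cross term. This cancellation gives the central inequality.

**Proposition 1.** *If $\|X_t\|^2\le1/\lambda$ and $\|\Delta_t\|\le\theta\lambda/100$, then*

$$
Q_{t+1}\succeq D_tQ_tD_t+1.9\,\eta\,\Pi_t . \tag{6}
$$

*Proof.* See Appendix B.1.

The proposition assumes nothing about the alignment of $X_t$ with $U_\star$, so it can be used from the first iteration. We apply it to two numbers:

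$$
q_t=\text{the $r_\star$-th largest eigenvalue of }Q_t,\qquad
\omega_t=\min\{\omega\ge0:\ \theta Q_t\succeq-\omega I\}.
$$

The first measures the signal. The second bounds the overparameterization error. Indeed, if $U_\star^\top X_tv=0$, then $H^{-1}X_tv=-X_tv/\theta$, and therefore

$$
\|X_tv\|^2=-\theta\,v^\top Q_tv\le\omega_t\|v\|^2\qquad\text{for all }v\in\ker(U_\star^\top X_t). \tag{7}
$$

Call an index $t$ **good** if

$$
\|X_t\|^2\le1/\lambda\qquad\text{and}\qquad\omega_t\le\tau:=9\alpha^{3/2}.
$$

**Lemma 3.** *If $t$ is good, then $\|E_t\|\le1/\lambda$ and*

$$
\|\Delta_t\|\le2\bar\delta\|E_t\|+n\omega_t\le\theta\lambda/100, \tag{8}
$$

*so that (6) holds. In that case we also have $\|X_{t+1}\|^2\le1/\lambda$ and $\omega_{t+1}\le e^{\eta/200}\omega_t$. Consequently, every $t\le100L$ is good.*

*Proof.* See Appendix B.2.

### 4.2 Proof outline

Lemma 3 controls the overparameterization error on the whole time interval, before anything is known about the signal. Three steps remain.

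- *Phase I.* Power iterations make $q_t$ positive by time $L$.
- *Phase II.* Inequality (6) raises $q_t$ to $4/5$ by time $11L$ and keeps it there.
- *Phase III.* Once $q_t\ge4/5$, a scaled error contracts by a factor $1-\eta/4$ per step, up to a term proportional to $\omega_t$.

### 4.3 Phase I: emergence of the signal

While $X_t$ is small, (1) is close to multiplication by $I+(\eta/\lambda)\widehat M$. This map pushes an $r_\star$-dimensional subspace into the cone on which $x^\top H^{-1}x$ is positive.

**Lemma 4.** *There is an index $t_1\le L$ with $q_{t_1}\ge\alpha^2$.*

*Proof.* See Appendix C.

### 4.4 Phase II: geometric growth of the signal

The positive term in (6) now produces growth at a rate independent of $\kappa$.

**Lemma 5.** *If $t$ is good and $q_t>0$, then $q_{t+1}\ge(1+\eta/4)\min\{q_t,4/5\}$.*

*Proof.* See Appendix D.

### 4.5 Phase III: linear convergence

Define

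$$
B=M_\star+\lambda I,\qquad\Gamma_t=B^{-1/2}E_tB^{-1/2},\qquad d_t=\|\Gamma_tU_\star\|.
$$

The next lemma does not require $d_t$ to be small. It therefore also covers iterates that have overshot the target.

**Lemma 6.** *If $t$ is good and $q_t\ge4/5$, then*

$$
\|E_t\|\le\frac{2d_t}{\lambda}+\omega_t, \tag{9}
$$

$$
d_{t+1}\le\Big(1-\frac\eta4\Big)d_t+\frac{10\,\eta\,n\,\omega_t}{\lambda}. \tag{10}
$$

*Proof.* See Appendix E.

### 4.6 Proofs of the main theorems

*Proof of Theorem 2.* Since $1+\eta/4\ge e^{\eta/5}$, Lemmas 3–5 give

$$
q_t\ge\min\{4/5,\ \alpha^2e^{\eta(t-t_1)/5}\}\qquad\text{for }t_1\le t\le100L.
$$

Put $t_2=\lceil11L\rceil\le12L$. Since $e^{\eta L}=1/\alpha$, we have $q_t\ge4/5$ for $t_2\le t\le100L$. Also, $d_{t_2}\le\|E_{t_2}\|/\lambda\le\lambda^{-2}$.

Let $18L\le t\le100L$. Then $t-t_2\ge6L$, so iterating (10) gives

$$
d_t\le\frac{\alpha^{3/2}}{\lambda^2}+\frac{40n\tau}{\lambda}\le\frac{n\tau}{\lambda^2}.
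$$

By (9) and (2),

$$
\|E_t\|_{\mathsf F}\le\sqrt n\,\|E_t\|\le27\,n^{3/2}\lambda^{-3}\alpha^{3/2}\le\alpha .
$$

Undoing the normalization proves the theorem. ∎

*Proof of Theorem 3.* When $r=r_\star$, the number $q_t$ is the smallest eigenvalue of $Q_t$, so $q_t\ge4/5$ implies $\omega_t=0$. By induction with Lemmas 3 and 5, every $t\ge t_2$ is good and has $q_t\ge4/5$. For $t\ge T$, Lemma 6 and (2) then give

$$
\|E_t\|_{\mathsf F}\le2\sqrt n\,\lambda^{-3}(1-\eta/4)^{t-t_2}
\le2\sqrt n\,\lambda^{-3}\alpha^{3/2}(1-\eta/4)^{t-T}\le(1-\eta/4)^{t-T}.\qquad∎
$$

## 5 Discussion

One inequality accounts for both the implicit regularization of ScaledGD(λ) and the fast growth of its signal. The first effect concerns the smallest eigenvalue of $Q_t$, and the second concerns its $r_\star$-th largest. We leave two directions open.

- *Noise and approximate low rank.* Proposition 1 allows any small symmetric $\Delta_t$, so it applies to perturbed measurements. We have not rederived the error bounds that Xu et al. obtain for those extensions.
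- *Dependence on the condition number.* The proof uses restricted isometry only at the level $\delta\sqrt{r_\star}\le10^{-6}(\lambda/\|M_\star\|)^3$. Thus $C_\delta=6$ suffices when $\lambda\asymp\sigma_{\min}^2(X_\star)$. We have not tried to optimize this exponent.

## A Preliminaries

Throughout the appendix, we omit the subscript $t$ when a single step is being considered.

### A.1 Proof of Lemma 1

An $n\times r$ standard Gaussian matrix has norm greater than $\sqrt n+\sqrt r+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $s=\sqrt n$ gives $\mathbb P(\|G\|>3)\le e^{-n/2}$.

The matrix $Z=\sqrt n\,\widehat U^\top G$ is an $r_\star\times r$ standard Gaussian matrix. Suppose that $\|w^\top Z\|<\sqrt n\,g$ for some unit vector $w$. Some coordinate satisfies $|w_i|\ge n^{-1/2}$, so row $i$ of $Z$ lies within distance $ng$ of the span of the other rows.

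For fixed $i$, this distance is distributed as the norm of a standard Gaussian vector in dimension $k=r-r_\star+1$. Each coordinate of that vector lies in $[-ng,ng]$ with probability at most $ng$. A union bound over the rows shows that the failure probability is at most

$$
n(ng)^k\le(n^2g)^k\le(2n)^{-C_Gk/2}.\qquad∎
$$

### A.2 Proof of Lemma 2

Write $\mathcal R(Z)=Z-\mathcal A^*\mathcal A(Z)$. First suppose that $Z$ has rank at most $r_\star$ and $\|Z\|_{\mathsf F}=1$. For a unit vector $u$, Assumption 1 applies to $Z_\pm=Z\pm uu^\top$. Hence

$$
4|u^\top\mathcal R(Z)u|=\big|\langle\mathcal R(Z_+),Z_+\rangle-\langle\mathcal R(Z_-),Z_-\rangle\big|
\le\delta\big(\|Z_+\|_{\mathsf F}^2+\|Z_-\|_{\mathsf F}^2\big)=4\delta .
$$

Thus $\|\mathcal R(Z)\|\le\delta\|Z\|_{\mathsf F}$ whenever $Z$ has rank at most $r_\star$.

For general $Z$, order the spectral decomposition by decreasing absolute eigenvalue. Apply this bound to the sum of the first $r_\star$ terms, to the sum of the next $r_\star$ terms, and to each remaining term separately. The two sums contribute at most $\bar\delta\|Z\|$ each. Every remaining term contributes at most $\sigma_{2r_\star+1}(Z)$. ∎

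## B Proofs for the Gram matrix

### B.1 Proof of Proposition 1

Substituting (5c) into the definition of $Q_{t+1}$ gives the identity

$$
\begin{aligned}
Q_{t+1}-DQD={}&2\eta D\Pi+\eta\big(DX^\top H^{-1}\Delta XP+PX^\top\Delta H^{-1}XD\big)\\
&+\eta^2PX^\top\big(H+2\Delta+\Delta H^{-1}\Delta\big)XP .
\end{aligned}
$$

Fix $v\in\mathbb R^r$ and put $p=v^\top\Pi v$. Since $D$, $P$ and $\Pi$ are functions of $X^\top X$,

$$
\|XPv\|^2=v^\top P\Pi v\le\frac p\lambda,\qquad
\|XDv\|^2=v^\top D^2(X^\top X+\lambda I)\Pi v\le\frac{4p}\lambda .
$$

We evaluate the three terms of the identity as quadratic forms at $v$.

- By (4), the first is at least $2\eta(1-\eta)p$.
- Since $\|H^{-1}\Delta\|\le\lambda/100$, the second is at least $-2\eta\cdot\frac{\lambda}{100}\cdot\frac{2p}{\lambda}=-0.04\,\eta p$.
- Since $\|\Delta\|\le\theta$, we have $H+2\Delta+\Delta H^{-1}\Delta\succeq-4\theta I\succeq-\lambda I$. The third is therefore at least $-\eta^2p$.

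Their sum is at least $(1.96-3\eta)\eta p\ge1.9\,\eta p$. ∎

### B.2 Proof of Lemma 3

Let $t$ be good. As $E$ is a difference of positive semidefinite matrices, $\|E\|\le\max\{\|X\|^2,1\}\le1/\lambda$. The kernel in (7) has codimension at most $r_\star$, and $M_\star$ has rank $r_\star$. Therefore

$$
\sigma_{2r_\star+1}(E)\le\sigma_{r_\star+1}^2(X)\le\omega_t .
$$

Lemma 2 now gives the first inequality in (8). The second follows from (2), because

$$
2\bar\delta/\lambda+n\tau\le3\cdot10^{-6}\lambda^2\le\theta\lambda/100 .
$$

Each singular value of $XP$ has the form $s/(s^2+\lambda)$, so $\|XP\|\le\frac12\lambda^{-1/2}$. Also $\|M_\star+\lambda I+\Delta\|\le2$. Thus (5b) yields

$$
\|X_{t+1}\|\le(1-\eta)\|X\|+\eta\lambda^{-1/2}\le\lambda^{-1/2}.
$$

Next, (6) and (4) give $\theta Q_{t+1}\succeq-\omega_tD^2\succeq-e^{\eta/200}\omega_tI$, which is the bound on $\omega_{t+1}$.

Finally, $\omega_0\le\|X_0\|^2\le9\alpha^2$ by (3), so the index $0$ is good. By induction, every $t\le100L$ satisfies $\|X_t\|^2\le1/\lambda$ and $\omega_t\le9\alpha^2e^{\eta t/200}\le\tau$. ∎

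## C Proof for Phase I

We prove Lemma 4. Lemma 2 and (2) give

$$
\|\widehat M-M_\star\|\le2\bar\delta\le\theta^2/8 .
$$

By Weyl's inequality, the top $r_\star$ eigenvalues of $\widehat M$ lie in $[\mu/2,2]$ and the others lie in $[-\theta/2,\theta/2]$. Put

$$
F=I+\frac\eta\lambda\widehat M,\qquad\rho=1+\frac{2\eta}\lambda,\qquad b=1+\frac{\eta\mu}{2\lambda}.
$$

Then $e^{2\eta}\le1+25\eta\le b\le\rho\le1/\lambda$. The eigenvalues of $F$ lie in $[b,\rho]$ on the range of $\widehat U$. On its orthogonal complement they lie in $[1-\eta,1+\eta]\subset[0,\sqrt b]$.

**Step 1: choosing $t_1$.** Let $t_1$ be the least integer with $\rho^{t_1}\ge\alpha^{-1/3}$. Then $t_1\le1+L/6\le L$ and $\rho^{3t_1}\le\lambda^{-3}\alpha^{-1}$.

Since $\rho-1=4\kappa^2(b-1)$, we have $\rho\le4\kappa^2b$. Bernoulli's inequality also gives $\rho\le b^{4\kappa^2}$. Hence

$$
\frac{\log\rho}{\log b}\le\min\Big\{4\kappa^2,\ 1+\frac{\log(2\kappa)}\eta\Big\}\le\frac{6\log(2\kappa)}{\max(\eta,\kappa^{-2})}.
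$$

Put $\beta=b^{t_1/2}$. By Assumption 2, with $C_\alpha$ large enough,

$$
\beta\ge(2\kappa n)^{C_\alpha/36}\ge\frac{40}{g\sqrt\theta}. \tag{11}
$$

**Step 2: comparison with the power method.** Every $t\le t_1$ is good. So (5b) gives $\|X_{t+1}\|\le\rho\|X_t\|$, and therefore $\|X_t\|\le3\alpha\rho^t$. From (1) and $P_t-\lambda^{-1}I=-\lambda^{-1}X_t^\top X_tP_t$, we obtain

$$
X_{t+1}-FX_t=-\eta\big[\mathcal A^*\mathcal A(X_tX_t^\top)+\lambda^{-1}\widehat MX_tX_t^\top\big]X_tP_t .
$$

By Lemma 2, the bracket has norm at most $(3n+2/\lambda)\|X_t\|^2\le(4n/\lambda)\|X_t\|^2$. Thus

$$
\|X_{t+1}-FX_t\|\le(\rho-1)\frac{2n}{\lambda}\|X_t\|^3 .
$$

Summing these errors, with $\|F\|\le\rho$, gives

$$
\|X_{t_1}-F^{t_1}X_0\|\le\frac{54n\alpha^3}\lambda(\rho-1)\sum_{t<t_1}\rho^{t_1-1-t}\rho^{3t}
\le\frac{54n\alpha^3}\lambda\rho^{3t_1}\le\frac{54n\alpha^2}{\lambda^4}\le\alpha. \tag{12}
$$

**Step 3: a positive subspace.** Let $\widehat H=\widehat M-\theta I$. The eigenvalue bounds above give $\|\widehat H^{-1}\|\le2/\theta$, so

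$$
\|H^{-1}-\widehat H^{-1}\|\le\|H^{-1}\|\,\|\widehat M-M_\star\|\,\|\widehat H^{-1}\|\le\tfrac14 .
$$

The eigenvalues of $\widehat H^{-1}$ on the range of $\widehat U$ are at least $1/2$. It follows that

$$
H^{-1}\succeq\frac14\widehat U\widehat U^\top-\frac3\theta\big(I-\widehat U\widehat U^\top\big).
$$

Take a unit vector $v$ in the row space of $\widehat U^\top G$, and put $x=X_{t_1}v$. Lemma 1, (11) and (12) give

$$
\|\widehat U^\top x\|\ge\alpha(g\beta^2-1)\ge\frac{20\alpha\beta}{\sqrt\theta},\qquad
\|(I-\widehat U\widehat U^\top)x\|\le\alpha(3\beta+1)\le4\alpha\beta .
$$

Therefore

$$
v^\top Q_{t_1}v=x^\top H^{-1}x\ge(100-48)\,\alpha^2\beta^2/\theta\ge\alpha^2 .
$$

The row space has dimension $r_\star$, so $q_{t_1}\ge\alpha^2$ by the Courant–Fischer theorem. ∎

## D Proof for Phase II

We prove Lemma 5. Put $q=\min\{q_t,4/5\}$. Let $\mathcal V$ be the span of $r_\star$ orthonormal eigenvectors of $Q$ belonging to its $r_\star$ largest eigenvalues.

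**Step 1: a lower bound for $\Pi$ on $\mathcal V$.** By (3), $X^\top X\succeq5\lambda Q$. Since $t$ is good, $Q\succeq-(\tau/\theta)I\succ-\frac15I$. Hence

$$
X^\top X+\lambda I\succeq\lambda(I+5Q)\succ0 .
$$

Inversion reverses the order of positive definite matrices, so $\Pi=I-\lambda P\succeq I-(I+5Q)^{-1}$. For $v\in\mathcal V$, this gives

$$
v^\top\Pi v\ge\frac{5q}{1+5q}\|v\|^2\ge q\|v\|^2. \tag{13}
$$

**Step 2: growth.** The matrices in (4) commute, so $D^2\succeq(I-\eta\Pi)^2\succeq I-2\eta\Pi$. By (6) and $q\le4/5$,

$$
Q_{t+1}-qI\succeq D(Q-qI)D+q(D^2-I)+1.9\,\eta\Pi\succeq D(Q-qI)D+0.3\,\eta\Pi .
$$

Evaluate this at $u=D^{-1}v$ with $v\in\mathcal V$. The first term contributes $v^\top(Q-qI)v\ge0$. By (4) and (13),

$$
u^\top(Q_{t+1}-qI)u\ge0.3\,\eta\,v^\top D^{-2}\Pi v
\ge0.3\,\eta q\Big(\frac{1-\eta}{1+\eta}\Big)^2\|u\|^2\ge\frac{\eta q}4\|u\|^2 .
$$

The subspace $D^{-1}\mathcal V$ has dimension $r_\star$, so $q_{t+1}\ge(1+\eta/4)q$. ∎

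## E Proof for Phase III

We prove Lemma 6.

**Step 1: a lower bound for $XX^\top$.** We use the Schur complement argument of Haynsworth (1968). Eliminating with either diagonal block shows that the three matrices

$$
\begin{pmatrix}H&X\\X^\top&\frac34I\end{pmatrix},\qquad
\begin{pmatrix}H&0\\0&\frac34I-Q\end{pmatrix},\qquad
\begin{pmatrix}H-\frac43XX^\top&0\\0&\frac34I\end{pmatrix}
$$

are congruent. Since $q_t>3/4$, the second has at least $(n-r_\star)+r_\star=n$ negative eigenvalues. By Sylvester's law of inertia, so does the third. Hence $XX^\top\succ\frac34H$. With $S=U_\star^\top X$, it follows that

$$
SS^\top\succeq\lambda I,\qquad XX^\top+\lambda I\succeq\tfrac34B. \tag{14}
$$

**Step 2: proof of (9).** Let $N=(I-U_\star U_\star^\top)X$, and let $W$ be the orthogonal projection onto $\ker S$. Then

$$
E=EU_\star U_\star^\top+U_\star U_\star^\top E(I-U_\star U_\star^\top)+NN^\top,
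$$

$$
NN^\top=NS^\top(SS^\top)^{-1}SN^\top+NWN^\top .
$$

Here $NS^\top=(I-U_\star U_\star^\top)EU_\star$. Both $\|(SS^\top)^{-1}S\|$ and $\|N\|$ are at most $\lambda^{-1/2}$, and $\|NW\|^2\le\omega_t$ by (7). Consequently

$$
\|E\|\le(2+1/\lambda)\|EU_\star\|+\omega_t .
$$

Since $B^{1/2}U_\star=U_\star(\Sigma_\star^2+\lambda I)^{1/2}$, we have $\|EU_\star\|\le(1+\lambda)d_t$. This proves (9), because $(1+2\lambda)(1+\lambda)\le2$.

**Step 3: an exact recursion.** Set

$$
Y=B^{-1/2}X,\qquad\Lambda=\lambda B^{-1},\qquad\Xi=B^{-1/2}\Delta B^{-1/2},\qquad R=\Gamma-\Xi,
$$

$$
K=B^{1/2}(XX^\top+\lambda I)^{-1}B^{1/2}=(I+\Gamma)^{-1}.
$$

Since $XP=(XX^\top+\lambda I)^{-1}X$, the update (5a) becomes $Y_{t+1}=(I-\eta RK)Y$. Also $YY^\top=I+\Gamma-\Lambda$, so

$$
\Phi:=YY^\top K=I-\Lambda K .
$$

Expanding $Y_{t+1}Y_{t+1}^\top$ and using $K\Gamma=\Gamma K$, we get

$$
\begin{aligned}
\Gamma_{t+1}&=\Gamma-\eta(R\Phi^\top+\Phi R)+\eta^2RK\Phi R\\
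&=(1-2\eta)\Gamma+\eta\Lambda K\Gamma+\eta K\Gamma\Lambda+\eta(\Xi\Phi^\top+\Phi\Xi)+\eta^2RK\Phi(\Gamma-\Xi).
\end{aligned}\tag{15}
$$

**Step 4: proof of (10).** By (14), $0\prec K\preceq\frac43I$. Together with $\|\Lambda\|\le1$ and $\|\Xi\|\le\|\Delta\|/\lambda\le\theta/100$, this gives

$$
\|\Phi\|\le\tfrac73,\qquad\|\Gamma K\|=\|I-K\|\le1,\qquad\|RK\Phi\|\le3 .
$$

Moreover, $\Lambda U_\star=\lambda U_\star(\Sigma_\star^2+\lambda I)^{-1}$, so $\|\Gamma\Lambda U_\star\|\le d_t/50$. Multiply (15) by $U_\star$ on the right and take norms:

$$
\begin{aligned}
d_{t+1}&\le\Big(1-2\eta+\frac43\eta+\frac4{150}\eta+3\eta^2\Big)d_t+\Big(\frac{14}3+3\eta\Big)\eta\|\Xi\|\\
&\le\Big(1-\frac\eta2\Big)d_t+\frac{5\eta}\lambda\|\Delta\| .
\end{aligned}
$$

Finally, (8) and (9) give $\|\Delta\|\le4\bar\delta d_t/\lambda+2n\omega_t$. Since $20\bar\delta/\lambda^2\le1/4$ by (2), inequality (10) follows. ∎
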